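\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,times,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Collision-Free Reconfiguration of Dense Fixed-Wing Swarms\\ Without Speed Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed-wing drone that does not actuate its speed can wait for its neighbors by oscillating, but oscillations need room. We show that a dense swarm can nevertheless change its formation arbitrarily and quickly. Consider $N$ planar drones with unit speed, minimum turning radius $R$ and safety distance $s\le R$, which start and finish with a common heading. Any two labeled formations with spacing at least $(1+\eps)s$ are connected by a collision-free flight of duration $O_\eps(d+\min\{R,(DR^2)^{1/3}\})$, where $d$ is the largest displacement within the formation and $D$ is the diameter. The constant depends on neither $N$ nor $R/s$. This order is optimal when $d\ge R$, and also when the relative along-track displacement is comparable to $D$. For small displacements in large swarms, we prove a congestion lower bound, which in general does not match the upper bound. Finally, a feedback law executes the flight under unknown speed fluctuations of relative size up to $\eps s/(1000R)$, with an error of optimal order.
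\end{abstract}

\section{Introduction}

A swarm of drones must be able to rearrange itself, for example to replace a leader, close a gap, or adopt a new sensing pattern. Rotorcraft do so by stopping and giving way. Fixed-wing drones cannot stop, prefer a single airspeed, and have a turning radius $R$ that is many times their size. It is therefore natural to ask how much density and how much time a swarm gives up by steering alone.

Xu, Bautista, Hinojosa and Garc\'ia de Marina \cite{xu} synchronize constant-speed drones on parallel paths by making those ahead oscillate. Their analysis does not address collisions, and it leaves heading-rate saturation and speed mismatches for future work. Other steering laws produce parallel or circular motion \cite{spl}, track a target with the drones at different altitudes \cite{sun}, or synchronize arrivals \cite{xiao,rando}. Among collision-free methods, the roundabout policy \cite{pallottino} reserves a whole turning circle for each vehicle, so that its spacing is of order $R$. The planner of \cite{feurgard} searches for transitions between formations of constant-speed aircraft. It has been tested with up to 20 aircraft and is not guaranteed to find a solution. The closest guarantees concern omnidirectional disks. Demaine \emph{et al.} \cite{demaine} rearrange any number of well-separated disks in a time proportional to the largest displacement, and show that this fails without a separation margin; see also \cite{chinta}. Their disks can stop and turn instantly.

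In this paper, we obtain a guarantee of this kind for planar drones with equal constant speeds and a bounded heading rate. Let $s\le R$ be the safety distance, and let the drones start and finish with a common heading and with spacing at least $(1+\eps)s$. Then any rearrangement with displacements at most $d$ can be completed within a flown distance $O_\eps(d+R)$. Thus, the turning radius does not limit the density, and it costs only an additive term. For formations of diameter $D<R$, the bound improves to $O_\eps((DR^2)^{1/3})$. This is the order that a single drone in empty airspace needs to fall back by $D$.

We begin with the idea of \cite{xu} that an oscillation makes a drone fall back. An amplitude of order $s$ fits in a dense formation, but then falling back by $s$ takes a time of order $R$, and a displacement $d$ takes $dR/s$. Our main step is to let $n$ drones flying abreast pool their free space and use it in turns. Each one oscillates with an amplitude $n$ times larger and finishes $n$ times sooner. The total time is unchanged, but the order of the turns is ours to choose, so the group can be \emph{sorted} in time $O(R)$. This works up to $n$ of order $(R/s)^{1/3}$. A permutation network with switches of this size reaches the distance $R$ in a bounded number of stages, and the ratio $R/s$ disappears from the bound.

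The result is a scaling law for the kinematic model. The constants are large, roll dynamics are not modeled, and the maneuvers follow a schedule with a common clock, unlike the reactive law of \cite{xu}.

Section~\ref{sec:pre} states the problem. Section~\ref{sec:main} designs the maneuvers and proves the upper bound. Section~\ref{sec:lim} gives the lower bounds and treats unequal speeds.

\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{Notation}

We write $p=(x,y)$ for a point of the plane, $\|p\|$ for its Euclidean norm, and $e(\theta)=(\cos\theta,\sin\theta)$. A family of points is \emph{$s$-separated} if all its pairwise distances are at least $s$. The constants in $O(\cdot)$ are absolute, and those in $O_\eps(\cdot)$ depend only on $\eps\in(0,1]$.

\subsection{Permutation Routing}

We use two classical facts \cite{benes,leighton}. The first is K\H{o}nig's theorem, and the second is its standard consequence behind the Bene\v{s} network.
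\begin{itemize}
\item[(F1)] The edges of a finite $k$-regular bipartite multigraph can be split into $k$ perfect matchings.
\item[(F2)] Every permutation of a product of $r$ finite sets is a composition of $2r-1$ permutations that change only the coordinates $1,2,\dots,r,\dots,2,1$, respectively.
\end{itemize}

\subsection{Problem formulation}

We measure time by the distance flown, so the $N\ge2$ drones obey
\begin{equation}\label{eq:model}
\dot p_i=e(\theta_i),\qquad \dot\theta_i=\omega_i,\qquad |\omega_i|\le 1/R .
\end{equation}
Fix a safety distance $0<s\le R$. A \emph{formation} is a labeled family $P=(P_1,\dots,P_N)$ of points. A \emph{transition} from $P$ to $Q$ is a solution of \eqref{eq:model} on $[0,T]$ that is $s$-separated at all times, has all headings zero at both ends, and satisfies
\[
p_i(0)=P_i,\qquad p_i(T)=Q_i+c
\]
for a common vector $c$.

\begin{problem}\label{prob}
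(\emph{Reconfiguration Without Speed Actuation}) Given $P$ and $Q$, construct a transition from $P$ to $Q$, and estimate the infimum $T^*$ of the durations of all such transitions.
\end{problem}

We denote by $D$ the larger of the diameters of $P$ and $Q$, and set
\[
d:=\min_{c}\max_i\|Q_i-P_i-c\|\le 2D .
\]

\section{Main results}\label{sec:main}

Fix an angle $\alpha\in(0,\pi/2]$, and define
\[
a=\sin\alpha,\quad \tau=aR,\quad \Lambda=a^3R,\quad \sigma=(1+\eps/2)s .
\]
Until Theorem~\ref{thm:main}, where $\alpha$ is chosen, we assume $\Lambda\ge12s$. In particular, $\Lambda\ge8\sigma$. We use the oblique coordinates
\[
\xi_1=\langle p,e(0)\rangle=x,\qquad \xi_2=\langle p,e(\alpha)\rangle=x\cos\alpha+ay .
\]
Let $\|p\|_*$ be either $\max\{|\xi_1|,|\xi_2|\}$ or, if $\alpha=\pi/2$, the Euclidean norm. In both cases, $\|p\|_*$ is nondecreasing in $|\xi_1|$ and $|\xi_2|$, and
\[
\max\{|\xi_1|,|\xi_2|\}\le\|p\|_*\le\|p\| .
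\]
Until Theorem~\ref{thm:main}, separation refers to $\|\cdot\|_*$, which therefore implies Euclidean separation.

\subsection{Design of the elementary maneuvers}

Positions are taken relative to a virtual \emph{reference} drone that also obeys \eqref{eq:model}. An \emph{idle} drone copies the heading of the reference, so its relative position is constant. Between maneuvers, all headings equal $0$ or all equal $\alpha$. A common turn switches between the two in time $\alpha R\le2\tau$ and changes no relative position. We describe the maneuvers at heading $0$. By reflection, they are also available at heading $\alpha$, with $\xi_1$ and $\xi_2$ exchanged.

The \emph{lag} of a drone is the elapsed time minus its progress along $e(0)$. In a \emph{pulse} of height $\varphi\in[0,\pi/2]$, the heading goes to $\pm\varphi$ and back at the maximum rate. A pulse lasts $2R\varphi$, and its lateral shift and lag are
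\begin{equation}\label{eq:pulse}
\begin{aligned}
2R(1-\cos\varphi)&\in[\tfrac23R\varphi^2,\,R\varphi^2],\\
2R(\varphi-\sin\varphi)&\in[\tfrac14R\varphi^3,\,\tfrac13R\varphi^3].
\end{aligned}
\end{equation}
The next two lemmas are kinematic, and safety is checked where they are used.

\begin{lemma}\label{lem:slide}
(\emph{Slide}) Any set of drones can be translated rigidly and monotonically by $(0,\pm\ell)$, with the others idle and all $\xi_1$ constant, in time at most $2\sqrt{R\ell}+\ell$. In terms of the change $\lambda=a\ell$ of $\xi_2$, this time is at most $\tau(2\sqrt{\lambda/\Lambda}+\lambda/\Lambda)$.
\end{lemma}

\begin{proof}
The chosen drones fly a pulse $\theta(t)$, and the others fly $-\theta(t)$. The relative velocity is exactly $(0,2\sin\theta)$. If $\ell\le4R$, choose $\varphi$ with $4R(1-\cos\varphi)=\ell$; by \eqref{eq:pulse}, $2R\varphi\le\sqrt{3R\ell}$. Otherwise, take $\varphi=\pi/2$ and hold the peak for the time $(\ell-4R)/2$.
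\end{proof}

\begin{lemma}\label{lem:hop}
Let $0<\eta\le w$ and $w^3\le\eta^2\Lambda$.
\begin{itemize}
\item[(a)] (\emph{Oscillation}) In time $12\tau\eta/w$, a drone can acquire any prescribed lag in $[0,\eta]$. Its lateral offset stays in $[0,w/a]$, and its final offset and heading are zero.
\item[(b)] (\emph{Hop}) In time at most $15\tau\eta/w$, any set of drones can be translated rigidly by $\pm\eta$ in $\xi_1$, with the others idle. The coordinate $\xi_1$ is monotone, and $\xi_2$ deviates by at most $2w$ and returns to its initial value.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\varphi_0=a\sqrt{w/\Lambda}\le1$. Then $R\varphi_0^2=w/a$ and $R\varphi_0^3\le\eta$. Let
\[
M=\lceil2\eta/(R\varphi_0^3)\rceil\le3\eta/(R\varphi_0^3).
\]
Fly $2M$ pulses of height $\varphi\le\varphi_0$ with alternating signs. By \eqref{eq:pulse}, the lag varies continuously from $0$ to at least $\eta$ as $\varphi$ goes from $0$ to $\varphi_0$. The pulses last at most $4MR\varphi_0\le12\eta/\varphi_0^2=12\tau\eta/w$, and the remaining time is flown straight.

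(b) One of the two groups acquires the lag $\eta$ by (a), while the other flies straight. Then $\xi_2$ deviates by at most $\eta+w$, and it ends off by $\eta\cos\alpha$. A slide removes this residue in time at most $3\tau(\eta/\Lambda)^{1/3}\le3\tau\eta/w$.
\end{proof}

Small oscillations can imitate any motion. They are slow, so we use them only over distances $O_\eps(s)$.

\begin{lemma}\label{lem:emul}
Let $z_1,\dots,z_N:[0,1]\to\mathbb R^2$ be $L$-Lipschitz for $\|\cdot\|_*$ and $\sigma$-separated for every value of the parameter. Then the relative positions can be taken safely from $(z_i(0))$ to $(z_i(1))$ in time $14\tau\lceil48L/(\eps s)\rceil$.
\end{lemma}

\begin{proof}
Let $\eta=\eps s/48$, and divide $[0,1]$ into $\lceil L/\eta\rceil$ equal steps. In one step, a drone must change $(\xi_1,\xi_2)$ by some $(\zeta_1,\zeta_2)\in[-\eta,\eta]^2$. This is a change of $\zeta_1$ in $x$ and of at most $2\eta/a$ in $y$.

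First, the reference flies straight for the time $2\tau$, and each drone makes its change in $y$ with one pulse. By \eqref{eq:pulse}, the height is at most $a\sqrt{3\eta/\Lambda}\le a$, and the lag $b$ is at most $\eta$. Next, apply Lemma~\ref{lem:hop}(a) with both parameters equal to $3\eta$. The reference takes the lag $2\eta$, and the drone takes $2\eta-\zeta_1-b\in[0,3\eta]$. This completes the step exactly, in time $14\tau$.

During the step, $\xi_1$ deviates by at most $3\eta$ and $\xi_2$ by at most $8\eta$. Each drone thus stays within $12\eta$ of where it began the step, and distances stay at least $\sigma-24\eta=s$.
\end{proof}

\subsection{Opening streets in the formation}

Let $h=24\sigma/\eps$, and divide the $\xi$-plane into the \emph{cells} $(jh,lh)+[0,h)^2$, where $j,l\in\mathbb Z$. The corner $(jh,lh)$ is the \emph{crossing} of the cell, and $(jh,lh)+[3\sigma,h-2\sigma]^2$ is its \emph{room}. The \emph{street} $jh\le\xi_1\le jh+\sigma$ has a \emph{main lane} $\xi_1=jh$ and a \emph{side lane} $\xi_1=jh+\sigma$. Streets in the other direction are defined symmetrically. Every street is at distance at least $2\sigma$ from every room.

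Fix a $\sigma$-separated subset of $[4\sigma,h-2\sigma]^2$ of maximum size $k=O_\eps(1)$. Its translates are the \emph{regular slots} of the rooms. The translate of $(3\sigma,3\sigma)$ gives each room one more slot, called \emph{spare}.

\begin{lemma}\label{lem:rooms}
Each of the following operations can be performed safely, in all cells, in total time $O_\eps(\tau)$. In (a) and (b), the initial and final configurations are $\sigma$-separated, and all drones start in rooms.
\begin{itemize}
\item[(a)] Move at most one chosen drone from each room to its crossing, leaving the others in place. The reverse operation is also possible.
\item[(b)] Rearrange the drones within each room arbitrarily, if no room has more than $k+1$ of them.
\item[(c)] Starting from any $(1+\eps)s$-separated formation, move every drone to a regular slot of its cell. The reverse operation is also possible.
\end{itemize}
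\end{lemma}

\begin{proof}
By Lemma~\ref{lem:emul}, it suffices to give $\sigma$-separated motions with $O_\eps(1)$ stages, each made of straight moves of length $O(h)$. Such motions can be reversed.

(a) Let the chosen drone be at $z$. Increase $\xi_2$ by $\sigma$ for the other drones of the room with $\xi_2\ge\xi_2(z)$, and decrease it by $\sigma$ for the rest. No distance within the room decreases. The chosen drone can now travel along $\xi_2=\xi_2(z)$ to the main lane, and then to the crossing. Afterwards, the others return. Everything takes place in $(jh,lh)+[0,h-\sigma]^2$, so different cells do not interfere, even if other crossings are occupied.

(b) Treat the rooms in $k+1$ phases, according to $l\bmod(k+1)$. Empty each room of the current phase by repeating (a). Between two extractions, advance all the extracted drones by $h$ along the lanes $\xi_1=jh$. The drones of room $(j,l)$ use only the crossings $(j,l),\dots,(j,l+k)$. Then reverse the process, inserting each drone at its new position.

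(c) Apply to both coordinates the map
\[
jh+u\mapsto jh+4\sigma+(1-\eps/4)u,\qquad 0\le u<h,
\]
interpolating linearly from the identity. All the intermediate maps have slope at least $1-\eps/4$, and their jumps are upward. Distances therefore remain at least $(1-\eps/4)(1+\eps)s\ge\sigma$. The drones of each cell end in its translate of $[4\sigma,h-2\sigma]^2$, so there are at most $k$ of them. Now apply (b).
\end{proof}

\subsection{Routing with shared oscillations}

We now permute the drones at the crossings, some of which may be empty, while the drones in the rooms stay idle. Divide the streets of one direction into \emph{segments} of $L$ consecutive crossings. Each lane of a segment carries $4L$ \emph{marks} at spacing $h/4\ge6\sigma$, numbered from $0$ at the level of the first crossing.

\begin{lemma}\label{lem:street}
The following operations can be performed safely in all segments simultaneously, with a separate choice in each segment.
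\begin{itemize}
\item[(a)] Any reassignment of drones to marks that preserves their lanes and their order in each lane, in time $O(\tau(\sqrt{Lh/\Lambda}+Lh/\Lambda))$.
\item[(b)] Any cyclic shift of the crossings, in time $O(\tau(1+Lh/\Lambda))$.
\item[(c)] If $L^3\sigma\le\Lambda$, any permutation of the crossings, in time $O_\eps(\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
The moving drones never leave their streets, so only conflicts within a street need to be checked.

(a) We use the classical bit-by-bit packing of parallel routing \cite{leighton}. Number the drones of a lane in a segment $i=0,1,\dots$, and let drone $i$ be at the mark $i+u_i$. The integers $u_i\ge0$ are nondecreasing. For $b=0,1,\dots$ with $2^b<4L$, slide by $-2^b$ marks all the drones for which bit $b$ of $u_i$ is one. During this slide, the offsets are a common convex combination of $2^b\lfloor u_i/2^b\rfloor$ and $2^{b+1}\lfloor u_i/2^{b+1}\rfloor$. They remain nonnegative and nondecreasing, so the drones stay in their segment and at least one mark apart. The two lanes are $\sigma$ apart.

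Drone $i$ ends at the mark $i$. We reach the target by reversing the same procedure for the target placement. By Lemma~\ref{lem:slide}, the durations are bounded by two geometric series with the stated sum.

(b) The drones that wrap around hop to the side lane, with $\eta=w=\sigma$. This is safe because $h\ge3\sigma$. The shift now preserves the order in each lane, so we apply (a) and hop back.

(c) We use $L$ rounds. In each round, select the drone of the main lane with the smallest target, if any is left. By (a), place it at the mark $2L$. Place the main-lane drones before it within the marks $[0,L)$, those after it within $[3L,4L)$, and the side-lane drones within $[0,L)$.

The selected drone now differs by at least $Lh/4\ge6L\sigma$ in $\xi_2$ from every other drone of its street. It hops to the side lane with $\eta=\sigma$ and $w=L\sigma$. This hop is allowed because $L^3\sigma\le\Lambda$, and it is safe because $\xi_2$ deviates by at most $2L\sigma$.

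The hop lasts at most $15\tau/L$. Since $Lh/\Lambda\le24/(\eps L^2)$, the use of (a) also lasts $O_\eps(\tau/L)$. Hence, the $L$ rounds take time $O_\eps(\tau)$, and they leave the drones in the side lane in the order of their targets. One more use of (a) and a common hop finish the permutation.
\end{proof}

An \emph{$m$-tiling} is a periodic partition of the cells into square \emph{tiles} of $m\times m$ cells.

\begin{lemma}\label{lem:tile}
Let $m\ge2$ be a power of two. In all the tiles of an $m$-tiling simultaneously, arbitrary permutations of the crossings can be performed safely in time $O_\eps(\tau(1+ms/\Lambda))$. The same holds for arbitrary permutations of the slots, if all drones are in slots.
\end{lemma}

\begin{proof}
Let $n$ be the largest power of two with $n\le m$ and $n^3\sigma\le\Lambda$. Then $n\ge2$. Put $q=\lceil\log_nm\rceil$, and write $m=n_0\cdots n_{q-1}$, where all factors equal $n$ except possibly the last one, which divides $n$. Note that $n_0=n$. If $q\ge2$, then $n^6\ge(2n)^3>\Lambda/\sigma$, so $m\sigma/\Lambda\ge n^{q-7}\ge q-7$. In all cases,
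\begin{equation}\label{eq:q}
q\le7+m\sigma/\Lambda .
\end{equation}

Write the indices $(j,l)$ within a tile in this mixed radix, with digits $j_\nu$ and $l_\nu$, the least significant being $j_0$ and $l_0$. By (F2), it suffices to perform at most two permutations per digit, each of which changes only that digit. For $j_0$ and $l_0$, this is Lemma~\ref{lem:street}(c), after a common turn if needed.

Suppose that a permutation $\Pi$ changes only $l_\nu$, with $\nu\ge1$. Let $\Phi$ first replace $j_0$ by $(j_0+l_\nu)\bmod n$, and then subtract the new $j_0$ from $l_\nu$ modulo $n_\nu$. Since $n_\nu$ divides $n$,
\[
\Phi(j_0,l_\nu)=\big((j_0+l_\nu)\bmod n,\ (-j_0)\bmod n_\nu\big).
\]
Crossings that differ only in $l_\nu$ are thus sent to crossings that differ only in $j_0$. Consequently, $\Phi\Pi\Phi^{-1}$ changes only $j_0$.

The first half of $\Phi$ also changes only $j_0$. Its second half is a cyclic shift in each segment of $n_0\cdots n_\nu$ crossings along the streets of constant $j$. By Lemma~\ref{lem:street}, $\Pi=\Phi^{-1}(\Phi\Pi\Phi^{-1})\Phi$ takes time $O_\eps(\tau(1+n_0\cdots n_\nu s/\Lambda))$. The digits $j_\nu$ are treated symmetrically. Summing over $\nu$ and using \eqref{eq:q} proves the first claim.

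For a permutation of the slots, take two copies of the cells of a tile, and draw one edge for each slot, from its cell to the cell of its image. By (F1), these edges form $k+1$ perfect matchings. For each matching, extract the occupants of its slots by Lemma~\ref{lem:rooms}(a), permute the crossings, and insert each arriving drone in the slot just processed in its new room. At the end, every drone is in the correct room, and Lemma~\ref{lem:rooms}(b) puts it in the correct slot.
\end{proof}

\subsection{Reconfiguring the formation}

As in \cite{demaine}, we use tiles whose side is proportional to the largest displacement.

\begin{proposition}\label{prop}
Let $\Lambda\ge12s$, let $P$ and $Q$ be $(1+\eps)s$-separated for $\|\cdot\|_*$, and let $\|Q_i-P_i\|_*\le d_*$ for all $i$. Then there is a transition of duration $O_\eps(\tau(1+d_*/\Lambda))$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:rooms}(c), we may assume that all starts and targets are regular slots. Each cell index of a drone must change by at most $r=1+\lfloor d_*/h\rfloor$. Let $m$ be the least power of two with $m\ge64kr$, and fix an $m$-tiling. At most $4krm\le m^2/16$ drones must leave a given tile, and they go to the eight adjacent tiles. Divide the $m^2$ spare slots of each tile into 16 equal groups, one outgoing and one incoming for each adjacent tile.

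We apply Lemma~\ref{lem:tile} six times. First, the drones that stay in their tile go to their targets, and the others go to the appropriate outgoing groups. Next, we use the four $2m$-tilings obtained by grouping the tiles two by two in both directions. Any two adjacent tiles lie in a common tile of one of them, so every outgoing group can be moved to the corresponding incoming group. Finally, the incoming drones go to their targets. The bound follows from $ms=O_\eps(s+d_*)$ and $s\le\Lambda$.
\end{proof}

We can now state the main result, in which separation is Euclidean.

\begin{theorem}\label{thm:main}
Consider any number of drones \eqref{eq:model}, with safety distance $s\le R$.
\begin{itemize}
\item[(i)] If $P$ and $Q$ are $(1+\eps)s$-separated, then
\begin{equation}\label{eq:main}
T^*=O_\eps\big(d+\min\{R,(DR^2)^{1/3}\}\big).
\end{equation}
\item[(ii)] If $P$ and $Q$ are only $s$-separated, a transition still exists, and $T^*=O(D+R)$.
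\end{itemize}
\end{theorem}

\begin{proof}
A flight with a larger turning radius is admissible, so we may assume $R\ge12s$ at the cost of a constant factor.

We first describe a \emph{spreading} with parameters $\beta,G>0$. Let $u_i=\lfloor(y_i-\min_jy_j)/\beta\rfloor$. We add $Gu_i$ to each $y_i$ with one slide per bit of $u_i$, starting from the most significant. At all times, the added offset is a nondecreasing function of the initial $y_i$. No distance falls below its initial value, so the spreading and its reverse are safe. By Lemma~\ref{lem:slide}, each lasts
\begin{equation}\label{eq:spread}
O\big(\sqrt{RGD/\beta}+GD/\beta\big).
\end{equation}

(i) Translate $Q$ so that $\|Q_i-P_i\|\le d$. Proposition~\ref{prop} with $\alpha=\pi/2$ and the Euclidean norm gives $T^*=O_\eps(d+R)$. This proves \eqref{eq:main} if $12D\ge R$.

Otherwise, choose $\alpha$ with $a^3=12D/R$, so that $\Lambda=12D\ge12s$, and use the maximum norm. Spread both $P$ and $Q$ with $\beta=\eps s/2$ and $G=4s/a$. By \eqref{eq:spread}, this takes time $O_\eps(\tau)$. Two drones with equal $u_i$ differ by at least $(1+\eps/2)s$ in $\xi_1$. Two drones with different $u_i$ differ by at least $4s$ in $ay=\xi_2-\xi_1\cos\alpha$, and hence by at least $2s$ in $\xi_1$ or $\xi_2$. The spread formations are thus $(1+\eps/2)s$-separated for $\|\cdot\|_*$, and their diameters in this norm are $O_\eps(D)$. After a translation, Proposition~\ref{prop} with $\eps/2$ connects them in time $O_\eps(\tau)=O_\eps((DR^2)^{1/3})$.

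(ii) Spread each formation in $y$ and, between two common quarter turns, in $x$, with $\beta=s/2$ and $G=2s$. Any two drones initially differ by at least $s/2$ in one coordinate. The resulting formations are therefore $2s$-separated, and they have diameter $O(D)$. Apply (i) with $\eps=1$, and add \eqref{eq:spread}.
\end{proof}

\begin{remark}
The flight of duration $O_\eps(d+R)$ can be planned from local information. The maneuvers of the reference depend only on $\eps$, $s$, $R$ and a bound on $d$. The role of a drone in them depends on a bounded number of nearby tiles. Given these parameters, a common clock, and a common frame in which $\|Q_i-P_i\|\le d$, a drone needs only the starts and targets of the drones within distance $O_\eps(d+s)$.
\end{remark}

\section{Performance limits}\label{sec:lim}

\subsection{Optimality of the Duration}

Let $d_\parallel$ be the difference between the largest and the smallest $x$-component of the vectors $Q_i-P_i$.

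\begin{proposition}\label{prop:low}
$T^*\ge\max\{d,(24d_\parallel R^2)^{1/3}\}$.
\end{proposition}

\begin{proof}
Every drone satisfies $\|Q_i+c-P_i\|\le T$, so $T\ge d$. Its heading at time $t$ is within $\min\{t,T-t\}/R$ of zero. Its lag $\int_0^T(1-\cos\theta_i)\,dt$ therefore lies in $[0,T^3/(24R^2)]$, and $d_\parallel$ is the difference of two lags.
\end{proof}

Thus, for fixed $\eps$, the bound \eqref{eq:main} is within a constant factor of the optimum for every instance with $d\ge R$, and for every instance in which $d_\parallel$ is at least a fixed fraction of $D$. Proposition~\ref{prop:low} does not use the safety constraint, so in these cases collision avoidance costs only a constant factor.

\subsection{Congestion}

For small displacements in a large swarm, collision avoidance costs more. By Theorem~\ref{thm:main}, an isolated pair flying abreast at distance $2s$ can move one member back by $2s$ in time $O(R^{2/3}s^{1/3})$. Many pairs cannot all do so at once.

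\begin{theorem}\label{thm:cong}
Let $M=\lceil R/s\rceil$. For $0\le\mu,\nu<M$, let $P$ contain a pair of drones at $(4s\mu,4s\nu)$ and $(4s\mu,4s\nu+2s)$. Obtain $Q$ by moving the second drone of each pair by $(-2s,0)$. Both formations are $2s$-separated, and $d=s$. For an absolute constant $c_0>0$,
\[
T^*\ge c_0R^{5/6}s^{1/6}.
\]
Moreover, if at every time the headings of a transition lie in a union of $K$ intervals of length $(s/R)^{1/3}$, then its duration is at least $c_0R/(K\ln(2R/s))$.
\end{theorem}

\begin{proof}
Scale so that $R=1$. By Proposition~\ref{prop:low} and the freedom in $c_0$, we may assume $s\le1/8$ and $T\le1/10$. Then $|\theta_i|\le T$, and all drones stay in a square of side $O(1)$. For any two drones, define
\[
g_{ij}=\tan\tfrac{\theta_i+\theta_j}{2},\qquad A_{ij}=x_j-x_i+(y_j-y_i)g_{ij}.
\]
The relative velocity is orthogonal to the mean heading. Hence, $\dot A_{ij}=(y_j-y_i)\dot g_{ij}$, and
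\begin{equation}\label{eq:A}
|\dot A_{ij}|\le2|y_j-y_i| .
\end{equation}
The \emph{width} of a pair $(i,i')$ is $\ell=|y_{i'}-y_i|$. Since $A_{ii'}$ changes by $2s$, we have $\int_0^T\ell\ge s$. Call the pair \emph{active} at time $t$ if $\int_0^t\ell\le s/8$. An active pair has $|A_{ii'}|\le s/4$.

\emph{Step 1: active pairs are narrow.} Let $f=y_{i'}-y_i$ and $u=|\dot f(t)|$. Since $|\ddot f|\le2$ and $\dot f(0)=0$, we have $t\ge u/2$, and $|\dot f|\ge u/2$ on $[t-u/4,t]$. Thus, $u^3/128\le\int_0^t\ell\le s/8$, and $u\le3s^{1/3}$. If $\ell(t)\ge4s$, the width has been at least $\ell(t)/2$ for a time at least $\ell(t)/(6s^{1/3})$. It follows that active pairs satisfy
\begin{equation}\label{eq:narrow}
\ell\le2s^{2/3},\qquad|\theta_{i'}-\theta_i|\le4s^{1/3}.
\end{equation}

\emph{Step 2: active pairs exclude other drones.} Suppose that $(i,i')$ is active at time $t$, and that a third drone has $y_j$ in the closed interval between $y_i$ and $y_{i'}$. Let $t_0\le t$ be the last time at which $y_j$ is not in the open interval. It exists because time $0$ has this property. At $t_0$, drone $j$ has the same $y$ as $i$ or $i'$, so safety gives $|A_{ij}|\ge s$ or $|A_{i'j}|\ge s$. By \eqref{eq:A}, these quantities change by at most $s/4$ on $[t_0,t]$. Therefore, at time $t$,
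\begin{equation}\label{eq:gate}
\max\{|A_{ij}|,|A_{i'j}|\}\ge3s/4 .
\end{equation}

\emph{Step 3: counting.} Fix a time and $L\le2s^{2/3}$. Consider the active pairs with width in $[L,2L)$, named so that $y_i<y_{i'}$. Sort them into boxes as follows:
\begin{itemize}
\item by $y_i$, in intervals of length $L/100$, with left end $\bar y$;
\item by $\theta_i\in[-T,T]$, in intervals of length $s/(100L)$, with left end $\bar\theta\in[-T,T]$;
\item by $x_i+(y_i-\bar y)\tan\bar\theta$, in intervals of length $s/100$.
\end{itemize}
Suppose that $(i,i')$ and $(j,j')$ share a box, with $y_i\le y_j$. Then $y_j\in[y_i,y_{i'}]$ and $|A_{ij}|\le s/50$. We also have the identity
\begin{align*}
A_{i'j}={}&A_{ij}-A_{ii'}+(y_j-y_i)(g_{i'j}-g_{ij})\\
&-(y_{i'}-y_i)(g_{i'j}-g_{ii'}).
\end{align*}
By \eqref{eq:narrow}, $|g_{i'j}-g_{ij}|\le8s/L$, while $|g_{i'j}-g_{ii'}|\le s/(100L)$. Hence, $|A_{i'j}|\le0.37s$, which contradicts \eqref{eq:gate}.

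Each box thus holds at most one pair. If $B_L$ heading intervals are occupied, there are $O(B_L/(Ls))$ such pairs, and their total width is $O(B_L/s)$.

\emph{Step 4: integration.} Each pair accumulates $\int\ell=s/8$ while it is active. At most $s/16$ of this comes from times with $\ell<s/(16T)$. Sum over the $M^2\ge s^{-2}$ pairs and over the scales $L=2^bs/(16T)\le2s^{2/3}$, where $b\ge0$. For an absolute constant $C$, we obtain
\[
1\le C\,T\,\sup_t\sum_LB_L .
\]
In general, $B_L=O(TL/s)$, so the sum is $O(Ts^{-1/3})$, and the first claim follows. Under the restriction on the headings, $B_L=O(K)$ at each of the $O(\ln(2/s))$ scales, which gives the second.
\end{proof}

For this instance, the flight of Theorem~\ref{thm:main}(i) has $K=2$. Indeed, slides and hops use two headings at a time, and Lemma~\ref{lem:emul} keeps $|\theta_i|\le\frac14\sqrt{s/R}$. Among such flights, the term $R$ in \eqref{eq:main} is optimal up to a logarithm. For unrestricted flights, we do not close the gap between $R^{5/6}s^{1/6}$ and $R$.

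\subsection{Speed Fluctuations}

The slides rely on exactly equal speeds. An additional oscillation, regulated by feedback in the spirit of \cite{xu}, removes this requirement.

\begin{theorem}\label{thm:rob}
Let $\dot p_i=v_i(t)e(\theta_i)$ and $|\dot\theta_i|\le1/R$, with unknown measurable speeds $v_i(t)\in[1,1+\delta]$. Assume $s\le R$ and $0<\delta\le\eps s/(1000R)$. Let $P$ and $Q$ be $(1+\eps)s$-separated, and let the drones start at $P$ with zero headings. There is a feedback law, in which each drone uses only its own state and its planned trajectory, that keeps the drones $s$-separated forever. After a time bounded as in \eqref{eq:main}, every drone stays within $250\delta R$ of its place in a uniformly translating copy of $Q$.

Conversely, two drones with constant speeds $1$ and $1+\delta$ satisfy $\limsup_{t\to\infty}\|p_2-p_1-c\|\ge\delta R$ for all admissible controls and every fixed vector $c$.
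\end{theorem}

\begin{proof}
Scale lengths so that $R=1$, and rescale time by $1+\delta$ so that the speeds lie in $[1+\delta,1+3\delta]$. Heading rates up to $1$ remain admissible. By Theorem~\ref{thm:main}, plan a unit-speed transition with turning radius $1000$, safety distance $(1+\eps/2)s$ and margin $\eps/3$, followed by straight flight.

For one drone, let $\kappa$ be the planned heading rate, $\psi$ the heading error, and $(X,Y)$ the position error in the frame of the planned heading. Then
\[
\dot X=v_i\cos\psi-1+\kappa Y,\qquad\dot Y=v_i\sin\psi-\kappa X .
\]
Let $\psi$ follow consecutive triangular pulses with $|\dot\psi|=1/2$. At the start of each pulse, choose its height as $\sqrt\delta$ if $X\le0$ and as $6\sqrt\delta$ otherwise. Choose its sign positive if $Y\le0$ and negative otherwise.

As long as $|X|\le1000\delta^{3/2}$ and $|Y|\le200\delta$, we have $|\kappa Y|\le\delta/5$ and $|\kappa X|\le\delta^{3/2}$. In a small pulse, $v_i\cos\psi-1\ge\delta/4$, so $X$ increases. In a large pulse, the mean of $\cos\psi$ is at most $1-36\delta/7$. The mean of $v_i\cos\psi-1$ is then at most $-2\delta$, so $X$ has a net decrease. Since $|\dot X|\le20\delta$ and a pulse lasts at most $24\sqrt\delta$, the variation of $X$ in a pulse is at most $480\delta^{3/2}$.

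Similarly, the integral of $v_i|\sin\psi|$ over a pulse lies in $[\delta,73\delta]$, and that of $|\kappa X|$ is at most $24\delta^2<\delta$. The net change of $Y$ therefore has the sign of the pulse, and its variation is at most $75\delta$.

By induction, $|X|\le480\delta^{3/2}$ and $|Y|\le75\delta$ at the start of every pulse, and twice these bounds hold at all times. In particular, the assumed region is never left. The position error is below $250\delta\le\eps s/4$, which proves safety and the stated accuracy.

For the converse, return to the original units and put $z=p_2-p_1-c$. Then
\[
\tfrac{d}{dt}\langle z,\dot p_1+\dot p_2\rangle\ge(2+\delta)(\delta-\|z\|/R).
\]
If $\limsup\|z\|<\delta R$, the inner product would be bounded and would also grow linearly, which is impossible.
\end{proof}

\section{Conclusions}

In the planar kinematic model, a swarm with a common heading needs neither speed actuation nor a spacing of the order of its turning radius to change formation. Any fixed relative margin above the safety distance allows every rearrangement in time $O_\eps(d+R)$, and formations smaller than $R$ obey a cube-root bound. These bounds have optimal order for large rearrangements, and the flights tolerate small unknown speed fluctuations. The exact cost of small displacements in a large swarm remains open. Other open questions are the effect of a bounded roll rate, and whether a reactive law without a common schedule can reach the same order.

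\end{document}
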